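\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Redlining-proof decisions and the cost of distrust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Courts and lenders act on risk scores that they did not build and cannot inspect. A biased designer can discriminate by discarding information about one group, and the resulting scores remain calibrated. No audit of scores and outcomes can detect this form of redlining. We show that it can nevertheless be made unprofitable, and we determine the exact cost of doing so. Suppose the designer's weights on different errors depart from society's by a factor of less than $\Gamma$. A single threshold, which is optimal for honest scores, can then incur $\Gamma$ times the optimal error cost. We give a simple policy under which no such designer gains by withholding information and the factor is $4\Gamma/(3\Gamma+1)$, which never exceeds $4/3$. No policy does better. The same constant holds for any number of outcomes when abstention is allowed. For unbounded $\Gamma$, the best redlining-proof policy that leaves the designer no discretion has factor $3/2$, and it adds Laplace noise to the log-odds. The efficient threshold policies that are redlining-proof are exactly those that fix a monotone relation between the two error rates, and their best factor is $2$. They include statistical parity and predictive equality at preset levels, which gives these criteria a justification based on public safety.
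\end{abstract}

\section{Introduction}

Many pretrial release decisions begin with a risk score supplied by an outside vendor. The jurisdiction can check that the score is calibrated within each race group. It typically cannot see the features behind the score, or how much better the vendor could have predicted.

Corbett-Davies et al.~\cite{cd2017} established two facts about this setting. First, if the score is the true risk, then a single threshold maximizes utility, and common fairness constraints are costly because they require race-specific thresholds. Second, scores and outcomes cannot reveal whether the score is the true risk. A designer who favors one group can merge its high-risk members with its low-risk members, report the average, and thereby move them below the threshold while preserving calibration. They likened this manipulation to \emph{redlining}, and recommended examining the algorithm.

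The second fact leaves the premise of the first unverifiable. What should a policymaker do when the score may have been redlined and examination is impossible, and how much must be lost?

Here we answer this question exactly, in the worst case over populations. The policymaker commits to a way of turning scores into decisions, and the designer then chooses how much to reveal. The designer prefers correct decisions to incorrect ones, but weighs errors differently by type and by race, with weights that vary by a factor of less than $\Gamma$. We compare the resulting cost of errors with that of the optimal rule applied to the true risks.

Our main result is that the best possible ratio is $4\Gamma/(3\Gamma+1)$. However large the bias, an undetectable manipulation need not raise the cost of errors by more than a third, in any group. The optimal policy requires no knowledge of the features, the true risk distributions, or the direction of the bias, and it gives the designer no reason to withhold information. Table~\ref{tab} lists this result along with the exact ratios under several restrictions.

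\begin{table}[h]
\centering
\begin{tabular}{lccc}
Policy & Ratio & $\Gamma=\infty$ & Theorem\\ \hline
Single threshold & $\Gamma$ & $\infty$ & \ref{thm:main}\\
Best of all policies & $4\Gamma/(3\Gamma+1)$ & $4/3$ & \ref{thm:main}, \ref{thm:multi}\\
Best redlining-proof policy without discretion & $(3\Gamma-1)/(2\Gamma)$ & $3/2$ & \ref{thm:laplace}\\
Best redlining-proof efficient thresholds & & $2$ & \ref{thm:paths}\\
Best policy if bias follows unobserved features & $(\Gamma+1)/2$ & $\infty$ & \ref{thm:hidden}
\end{tabular}
\caption{Worst-case cost of errors, relative to the optimal rule applied to true risks. Every entry is tight.}
\label{tab}
\end{table}

These results bear on two parts of the fairness debate. Criteria based on detention rates and error rates have been criticized as \emph{infra-marginal}, meaning that they ignore the threshold actually applied~\cite{cd2017,simoiu}. We show that an efficient threshold policy is immune to redlining only if it is defined by such a criterion. Calibration has been criticized because it cannot detect redlining~\cite{cd2017,cd2023}. We show that calibration within the groups the designer cares about is what allows redlining to be deterred at bounded cost.

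\section{Background}

\subsection{Defining redlining}

A \emph{population} is a joint distribution of features $X$ and an outcome $Y\in\{0,1\}$, where $Y=1$ means the defendant would reoffend if released. The group $G\in\{1,\dots,k\}$ is a function of $X$, and both outcomes have positive probability in every group. The true risk is $p=\Pr(Y=1\mid X)$. Detention costs $c\in(0,1)$, in units of crime prevented. The costs of false detentions and of missed offenses in group $g$ are
\[
F_g=c\Pr(\text{detained},\,Y=0,\,G=g),\qquad
M_g=(1-c)\Pr(\text{released},\,Y=1,\,G=g).
\]
Put $L_g=F_g+M_g$, and let $F$, $M$ and $L$ be the sums over groups. We call $L$ the \emph{cost}. The immediate utility of~\cite{cd2017} equals $(1-c)\Pr(Y=1)-L$. Detaining when $p\ge c$ minimizes every $L_g$, and we write $L_g^*$ and $L^*$ for the minimum values.

A \emph{designer} knows the population, observes $X$, and seeks to minimize the \emph{loss}
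\[
W=\sum_g (u_gF_g+v_gM_g),\qquad u_g,v_g>0.
\]
The designer's preferred threshold in group $g$ has odds $u_g/v_g$ times those of $c$. Unequal weights thus express taste-based discrimination in the sense of Becker~\cite{becker}. The designer's \emph{bias} is the ratio of the largest weight to the smallest. Throughout, the bias is less than $\Gamma\in(1,\infty]$, and
\[
\lambda=1/\Gamma\in[0,1).
\]
When $\Gamma=\infty$, the designer may prefer any threshold in $(0,1)$ for any group.

\begin{definition}[Reports and policies]
A \emph{report} is a random vector $T=t(X,U)$, where $U$ is independent noise. Its \emph{score} is $S=\Pr(Y=1\mid T,G)$. A \emph{policy} assigns to each joint distribution of $(T,G,Y)$ a measurable rule $d(T,G)\in[0,1]$, the probability of detention.
\end{definition}

The policymaker can thus audit the report against outcomes with unlimited data, use race, randomize, and respond to any messages included in $T$. The policymaker does not see $X$. The score is calibrated within groups by construction, and
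\begin{equation}\label{eq:garble}
S=\EE[p\mid T,G].
\end{equation}
A report is \emph{truthful} if $S=p$ almost surely, and \emph{redlined} otherwise.

\begin{definition}[Guarantees]
A policy is \emph{redlining-proof} if, for every population and designer, some truthful report minimizes $W$. It \emph{guarantees} $\rho$ if, for every population, designer and report, there is a report with no larger loss and with $L\le\rho L^*$. The guarantee is \emph{strict} if the loss can be made strictly smaller whenever the original report has $L>\rho L^*$. The \emph{ratio} of a policy is the infimum of its guarantees.
\end{definition}

Our lower bounds apply to all guarantees, and the policies attaining them have strict guarantees. The results therefore do not depend on how the designer breaks ties.

\subsection{Related work}

Hardt et al.~\cite{hardt} showed the limits of audits that see only scores, groups and outcomes. Redlining with calibrated scores is described in~\cite{cd2017,cd2023}. Multicalibration~\cite{hkrr} and score refinement~\cite{gkr} limit the loss of information by checking a score against further subgroups or other predictors, which requires access to features or to those predictors. Rambachan et al.~\cite{rambachan} and Blattner et al.~\cite{blattner} study the regulation of a misaligned designer through disclosure and explanation of the algorithm.

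Our designer is a sender in the sense of Kamenica and Gentzkow~\cite{kg}, facing a receiver who commits first. The closest work is that of Bergemann, Gan and Li~\cite{bgl}, who study this game when the sender's information and preferences are unknown. They allow an arbitrary outcome-independent bias, so that the sender may prefer decisions known to be wrong, and prove that a quota is optimal for regret and related criteria. Frankel~\cite{frankel} reaches a similar conclusion for delegation. We study designers who never prefer a wrong decision, and we measure the ratio of error costs. Quotas are then no longer optimal: fixed quotas for each group cannot beat $2$, while the optimum is $4/3$.

Several ideas in our proofs have precedents. Guo and Shmaya~\cite{gs} deter an agent from hiding projects by sometimes rejecting the agent's favorite and by rewarding fuller disclosure. Our main policy follows that logic, and our main lower bound is a comparison of two types like theirs. The link between concavity and the value of information goes back to Blackwell~\cite{blackwell}; see~\cite{iqbal} for a recent treatment of fixed, suboptimal rules. The curve in Eq.~\eqref{eq:laplace} and its constant $3/2$ appear, for a different incentive problem, in Koutsoupias's mechanism for scheduling on two machines~\cite{koutsoupias}. Theorem~\ref{thm:paths} parallels the characterization of monotone bargaining solutions~\cite{kalai,tm}, and Theorem~\ref{thm:multi} uses the greedy construction for polymatroids~\cite{edmonds}. We know of no earlier determination of the optimal error cost under redlining.

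\section{Optimal policies}

For a score $s$, let
\[
a=c(1-s),\qquad b=(1-c)s,\qquad r=b/a\in[0,\infty].
\]
Detaining a defendant with this score costs $a$ in expectation, and releasing the defendant costs $b$. The single threshold detains when $r\ge1$. Its jump at $r=1$ is what makes redlining pay, and so we replace the jump with a smooth curve. For $\alpha,\beta\in[0,1]$ with $\alpha\beta<1$, define
\[
\delta=\frac{1-\alpha\beta}{2+\alpha+\beta},\qquad
r_0=\frac{1+\beta}{1+\alpha},\qquad
\phi_{\alpha,\beta}(r)=
\begin{cases}
\dfrac{\delta r}{1-\alpha r} & r\le r_0,\\[2ex]
1-\dfrac{\delta}{r-\beta} & r\ge r_0.
\end{cases}
\]

\begin{lemma}\label{lem:curve}
The function $\phi=\phi_{\alpha,\beta}$ is continuously differentiable and increases from $0$ to $1$. For $u,v\ge0$, let $h_{u,v}(r)=u\phi(r)+vr(1-\phi(r))$. If $v\ge\alpha u$ and $u\ge\beta v$, then $h_{u,v}$ is concave on $[0,\infty)$. Moreover,
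\[
h_{1,1}(r)\le(1+\delta)\min\{1,r\}.
\]
\end{lemma}

\begin{proof}
The quantities $1-\alpha r_0$, $r_0-\beta$ and $\delta(1+r_0)$ all equal $(1-\alpha\beta)/(1+\alpha)>0$. Hence the two increasing branches have the same value and slope at $r_0$. Differentiating twice gives
\begin{equation}\label{eq:second}
h_{u,v}''(r)=
\begin{cases}
-2\phi'(r)\,(v-\alpha u)/(1-\alpha r) & r<r_0,\\
-2\phi'(r)\,(u-\beta v)/(r-\beta) & r>r_0,
\end{cases}
\end{equation}
which proves concavity. The concave function $h_{1,1}$ has value $0$ and slope $1+\delta$ at the origin, and tends to $1+\delta$ at infinity. The bound follows.
\end{proof}

If $h$ is concave, then so is $a\,h(b/a)$ as a function of $s$, since it is the perspective of $h$ composed with an affine map. In all our uses it extends continuously to $s=1$. By Eq.~\eqref{eq:garble} and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\EE\big[a\,h(r)\,\mathbf 1\{G=g\}\big]\ \text{ is minimized by a truthful report.}
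\end{equation}

\begin{definition}[Band policy]
Let $\phi^-=\phi_{\lambda,1}$ and $\phi^+=\phi_{1,\lambda}$. The designer includes in the report a recommendation, $-$ or $+$, for each defendant, with $-$ as the default. The policymaker computes the score of the whole report, including the recommendation, and detains with probability $\phi^-(r)$ or $\phi^+(r)$ accordingly.
\end{definition}

The same two curves are used for every group. When $\Gamma=\infty$, the lower curve is $r/3$ for $r\le2$ and $1-1/(3(r-1))$ thereafter. In general $\phi^+(r)=1-\phi^-(1/r)$, so the policy treats the two kinds of error symmetrically.

\begin{theorem}\label{thm:main}
Fix $c$, the group sizes and the base rates, and let
\[
\rho^*=\frac{4}{3+\lambda}.
\]
\begin{enumerate}
\item The band policy is redlining-proof and strictly guarantees $\rho^*$. Every report that minimizes the designer's loss satisfies $L_g\le\rho^*L_g^*$ in every group.
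\item Suppose that for each group the policymaker knows that $v_g\le u_g$, or knows that $u_g\le v_g$. Then a policy of group-specific thresholds on $S$, with random tie-breaking, strictly guarantees $\rho^*$.
\item No policy has ratio less than $\rho^*$, even if it may depend on the designer's weights.
\item The policy that detains when $S\ge c$ has ratio $\Gamma$.
\end{enumerate}
\end{theorem}

The idea is easiest to see when $\Gamma=\infty$. A lenient designer would like to hide high-risk defendants in a low-risk pool. The lower curve charges for this: each unit of missed offenses added to such a pool brings a third of a unit of false detentions. High-risk defendants who are identified openly are treated just leniently enough that the designer pays no more for revealing them. The charge and the concession both cost something, and a smaller charge forces a larger concession. The two balance at one third.

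\begin{proof}
\emph{Part 1.} Both curves have $1+\delta=\rho^*$. Their junctions are at $1/\tau$ and $\tau$, respectively, where $\tau=(1+\lambda)/2$. The formulas show that $\phi^-\le\phi^+$ for $r\le\tau$ and for $r\ge1/\tau$. Between these points $\phi^+-\phi^-$ is concave, and so $\phi^-\le\phi^+$ everywhere.

The policy treats groups separately. Fix a group and weights $(u,v)$, and assume by symmetry that $\lambda u\le v\le u$. We include the boundary case $v=\lambda u$. Let $h^\pm$ be the function $h_{u,v}$ for $\phi^\pm$. Given the score, the loss from the better recommendation is $a\,h(r)$, where $h=\min\{h^-,h^+\}$. Since
\[
h^+-h^-=(\phi^+-\phi^-)(u-vr),
\]
we have $h=h^-$ for $r\le u/v$ and $h=h^+$ for $r\ge u/v$. The function $h^-$ is concave by Lemma~\ref{lem:curve}. For $r\ge u/v\ge1$, the curve $\phi^+$ is on its second branch, where $h^+$ is concave by Eq.~\eqref{eq:second} because $u\ge\lambda v$. The slope of a minimum of two differentiable functions cannot jump upward where they cross. Hence $h$ is concave. By \eqref{eq:jensen}, the designer's loss is minimized by reporting $p$ together with the better recommendation. The policy is therefore redlining-proof. By Lemma~\ref{lem:curve}, every truthful report has $L_g\le\rho^*L_g^*$.

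To obtain the strict guarantee, let $(F_g^0,M_g^0)$ be the outcome of an optimal truthful report for the boundary weights $(1,\lambda)$, and let $L_g^0$ be its cost. An actual designer has $v>\lambda u$. Thus $(u,v)$ is a nonnegative multiple of $(1,\lambda)$ plus $\eta\cdot(1,1)$, where $\eta=(v-\lambda u)/(1-\lambda)>0$. Since $(F_g^0,M_g^0)$ minimizes $F_g+\lambda M_g$, every report satisfies
\begin{equation}\label{eq:revealed}
(uF_g+vM_g)-(uF_g^0+vM_g^0)\ \ge\ \eta\,(L_g-L_g^0).
\end{equation}
In any group with $L_g>\rho^*L_g^*$, switching to this truthful report strictly lowers the designer's loss.

\emph{Part 2.} By symmetry, consider a group known to have $v\le u$. Given a report, let $(F^-,M^-)$ be the errors that $\phi^-$ would produce in this group, and set the budget $H=F^-+\lambda M^-$. Let $(F(\theta),M(\theta))$ be the errors from detaining the highest-scoring fraction $\theta$ of the group. Both are continuous in $\theta$, and $M(\theta)$ is nonincreasing. The policy uses the largest $\theta$ with
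\[
F(\theta)+\lambda M(\theta)\le H.
\]
To see that one exists, apply the Neyman--Pearson lemma to obtain $\theta'$ with $F(\theta')=F^-$ and $M(\theta')\le M^-$. The chosen $\theta$ is at least $\theta'$, so $M(\theta)\le M^-$ and
\[
F(\theta)+M(\theta)\le H+(1-\lambda)M^-=F^-+M^-.
\]
For a truthful report this is at most $\rho^*L_g^*$. Next, $F(\theta)+\lambda M(\theta)=\min\{H,F(1)\}$ by continuity. Here $F(1)$ does not depend on the report, and $H$ is minimized by a truthful report, by Lemma~\ref{lem:curve} and \eqref{eq:jensen}. Thus the truthful outcome minimizes $F_g+\lambda M_g$, and Eq.~\eqref{eq:revealed} applies again.

\emph{Part 3.} Let $Y$ be determined by $X$ in all groups but the first. A \emph{pool} $(a,b)$ is a feature value whose detention adds $a$ to $F$ and whose release adds $b$ to $M$. The size and base rate of the first group fix the sum $(\bar F,\bar M)$ of its pools. For $\kappa\ge1$ and small $\eps>0$, consider two populations with the following pools:
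\begin{align*}
\mathcal B_\kappa&:\quad(\bar F-\eps,\,0),\quad(\eps,\,\kappa\eps),\quad(0,\,\bar M-\kappa\eps), &L^*&=\eps,\\
\mathcal A_\kappa&:\quad(\bar F,\,\kappa\eps),\quad(0,\,\bar M-\kappa\eps), &L^*&=\kappa\eps.
\end{align*}
Merging the first two pools of $\mathcal B_\kappa$ gives $\mathcal A_\kappa$. Any report in $\mathcal A_\kappa$ can therefore be imitated in $\mathcal B_\kappa$, with the same distribution of $(T,G,Y)$ and hence the same errors.

Whatever is done with its middle pool, every outcome in $\mathcal B_\kappa$ satisfies
\begin{equation}\label{eq:fine}
F+M/\kappa\ge\eps.
\end{equation}
In $\mathcal A_\kappa$, an outcome with $L\le\rho\kappa\eps$ detains the first pool with probability at most $\rho\kappa\eps/\bar F$, so that $M\ge\kappa\eps-O(\eps^2)$. For $\gamma\in(0,1)$, such an outcome satisfies
\begin{equation}\label{eq:coarse}
F+\gamma M=L-(1-\gamma)M\le(\rho-1+\gamma)\kappa\eps+O(\eps^2).
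\end{equation}

Suppose a policy guarantees $\rho$. Give the designer weights $(1,\gamma)$ in every group, where $\lambda<\gamma<1$, and put $\kappa=2/(1+\gamma)$. The guarantee in $\mathcal A_\kappa$ yields a report satisfying \eqref{eq:coarse}. Imitate it in $\mathcal B_\kappa$. The guarantee there yields an outcome that satisfies the bound in \eqref{eq:coarse} and also has $L\le\rho\eps$. By \eqref{eq:fine},
\[
2\eps\le(F+M)+(F+\gamma M)\le\rho\eps+(\rho-1+\gamma)\kappa\eps+O(\eps^2).
\]
Letting $\eps\to0$ gives $\rho\ge4/(3+\gamma)$. Now let $\gamma\downarrow\lambda$.

\emph{Part 4.} Under the single threshold, a truthful report has cost $L^*$. When $\Gamma$ is finite, it has smaller loss than any report with $L>\Gamma L^*$. Conversely, take weights $(1,\gamma)$ and the population $\mathcal B_\kappa$, with $1<\kappa<1/\gamma<\Gamma$. Merging the first two pools yields $F=0$ and $M=\kappa\eps$. Any outcome that is as good for the designer has $F+\gamma M\le\gamma\kappa\eps\le\gamma\kappa F+\gamma M$, by \eqref{eq:fine}. This forces $F=0$, and then $L\ge\kappa L^*$. Let $\kappa\uparrow\Gamma$.
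\end{proof}

When $\Gamma=\infty$, the policy in Part 2 takes a familiar form. It sets a false positive rate for each group the designer favors and a false negative rate for each group the designer disfavors, and then chooses thresholds to meet these rates.

We next show that the constant $\rho^*$ is not special to binary outcomes. Suppose $Y\in\{1,\dots,m\}$, with one appropriate action for each outcome. Taking any other action when $Y=y$ costs $c_y>0$. The designer weighs this error by $w_{g,y}>0$ in group $g$, with bias less than $\Gamma$. We also allow the policymaker to \emph{abstain}, which counts as an error whatever the outcome. Scores are now vectors of conditional probabilities, and the other definitions are unchanged.

\begin{theorem}\label{thm:multi}
For every $m\ge2$, with abstention allowed, there is a redlining-proof policy that strictly guarantees $\rho^*$. No policy has a smaller ratio.
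\end{theorem}

The policy fixes the total value of correct decisions at each score, and lets the designer state which outcomes have first claim on it. The main step is to show that the resulting probabilities sum to at most one.

\begin{proof}
For the lower bound, use $\mathcal A_\kappa$ and $\mathcal B_\kappa$ for two of the outcomes, and make all others perfectly predictable, counting errors on them in $F$. Inequalities \eqref{eq:fine} and \eqref{eq:coarse} remain valid with the additional actions, so the earlier proof applies.

\emph{The policy.} Fix a group. Let $s_y=c_y\Pr(Y=y\mid T,G)$, $|s|=\sum_y s_y$ and $s_*=\max_y s_y$. The best action at this score costs $|s|-s_*$. Define
\[
a_y=\big(\rho^*s_y-(\rho^*-1)|s|\big)_+,\qquad a_*=\max_y a_y,\qquad
b_y=\frac{(a_y-\lambda a_*)_+}{1-\lambda}.
\]
Note that $\max_y b_y=a_*$. The designer submits an ordering of the outcomes. Assign each point $z\in(0,a_*]$ to the first outcome $y$ with $b_y\ge z$, and let $e_y$ be the total length assigned to $y$. The policy takes action $y$ with probability $e_y/s_y$ (zero if $e_y=0$), and otherwise abstains. Its cost at this score is
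\[
|s|-\sum_y e_y=|s|-a_*\le\rho^*(|s|-s_*).
\]

\emph{The probabilities sum to at most one.} We may assume that $a_*>0$ and, by homogeneity, that $s_*=1$. Put $\tau=(1+\lambda)/2$ and $\xi=(1-\lambda)^2/4$, so that $\lambda+\xi=\tau^2$ and $(1-\lambda)/\rho^*=1-\tau^2$. Then
\[
b_y=\frac{(s_y-t_0)_+}{1-\tau^2},\qquad\text{where }t_0=\lambda+\xi|s|.
\]
Let $t_1\le\dots\le t_n=1$ be the coordinates of $s$ that exceed $t_0$. We have
\begin{equation}\label{eq:tzero}
t_0\ge\tau^2+\xi\sum_{1\le i<n}t_i.
\end{equation}
A point $z$ with $t_{i-1}<t_0+(1-\tau^2)z\le t_i$ is assigned to an outcome with $s_y\ge t_i$. Therefore
\begin{equation}\label{eq:sum}
(1-\tau^2)\sum_y\frac{e_y}{s_y}\le\sum_{i=1}^n\frac{t_i-t_{i-1}}{t_i}
=1-t_0+\sum_{1\le i<n}\frac{(t_i-t_{i-1})(1-t_i)}{t_i}.
\end{equation}
For $1\le i<n$, Eq.~\eqref{eq:tzero} gives $t_{i-1}\ge\tau^2+\xi t_i$, and so
\[
(t_i-t_{i-1})(1-t_i)\le(t_i-\tau^2-\xi t_i)(1-t_i)=\xi t_i^2-(t_i-\tau)^2\le\xi t_i^2.
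\]
The right side of \eqref{eq:sum} is thus at most $1-t_0+\xi\sum_{1\le i<n}t_i\le1-\tau^2$, as required.

\emph{Incentives.} Rescale the weights in this group as $w_y=\lambda+(1-\lambda)\omega_y$ with $\omega_y\in(0,1]$ and $\max_y\omega_y=1$. Minimizing the loss is the same as maximizing the expectation of $\sum_y w_ye_y$. For every nonempty set $A$ of outcomes, $\sum_{y\in A}e_y\le\max_{y\in A}b_y$, with equality if $A$ is an initial segment of the ordering. Integrating over the level sets of $\omega$,
\[
\sum_y w_ye_y\le\lambda a_*+(1-\lambda)\int_0^1\max_{y:\,\omega_y>\sigma}b_y\,d\sigma
=\int_0^1\max\Big\{\lambda a_*,\ \max_{y:\,\omega_y>\sigma}a_y\Big\}\,d\sigma.
\]
Equality holds when the outcomes are ordered by decreasing weight. The right side is convex in $s$. By Jensen's inequality, the truthful report with this ordering is optimal, and its cost is at most $\rho^*L^*$.

Finally, subtracting a small $\eta>0$ from all weights preserves the orderings and keeps the bias below $\Gamma$. The same report therefore minimizes $W-\eta L$. Any report with larger cost has strictly larger loss, so the guarantee is strict.
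\end{proof}

\section{The cost of removing discretion}

Under the band policy, the designer's recommendation can cause two equally risky defendants to be treated differently. A policymaker may wish to rule this out. A \emph{score policy} is one whose rule is a function of $(S,G)$, chosen on the basis of the distribution of $(S,G)$ alone. Under a redlining-proof score policy, every designer is content with the same outcome.

\begin{theorem}\label{thm:laplace}
Detaining with probability $\phi_{\lambda,\lambda}(r)$ is redlining-proof and strictly guarantees $(3-\lambda)/2$. For any $c$, group sizes and base rates, no redlining-proof score policy has a smaller ratio.
\end{theorem}

\begin{proof}
Under any redlining-proof score policy, the truthful report minimizes $L$, because equal weights are admissible. It also minimizes $W-\eta L$ for small $\eta>0$. Hence the ratio is the supremum of $L/L^*$ over truthful reports, and every guarantee is strict.

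For $\phi_{\lambda,\lambda}$ we have $\delta=(1-\lambda)/2$. Lemma~\ref{lem:curve} and \eqref{eq:jensen} now give the first claim.

For the second, suppose the ratio is $\rho<\infty$ and fix $\gamma\in(\lambda,1)$. Let $(F,M)$ be the truthful outcome in $\mathcal B_1$. A designer with weights $(1,\gamma)$ could imitate the truthful report in $\mathcal A_1$, so \eqref{eq:coarse} gives
\[
F+\gamma M\le(\rho-1+\gamma)\eps+O(\eps^2).
\]
A designer with weights $(\gamma,1)$ could instead merge the last two pools. By symmetry, $\gamma F+M$ obeys the same bound. Adding the two bounds and using $F+M\ge\eps$ gives $1+\gamma\le2(\rho-1+\gamma)$ as $\eps\to0$. Thus $\rho\ge(3-\gamma)/2$, and we let $\gamma\downarrow\lambda$.
\end{proof}

Given calibrated scores, the optimal rule uses neither race nor the distribution of scores, although the lower bound allows both. For $\Gamma=\infty$ it is
\begin{equation}\label{eq:laplace}
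\phi_{0,0}(r)=
\begin{cases}
r/2 & r\le1,\\
1-1/(2r) & r\ge1.
\end{cases}
\end{equation}
Equivalently, one adds noise with density $\frac12e^{-|z|}$ to each defendant's log-odds and then applies the single threshold $c$.

Taking $(u,v)=(1,0)$ and $(0,1)$ in Lemma~\ref{lem:curve} shows that discarding information can lower neither the false positive rate nor the false negative rate of this rule. The Jensen argument applies to any subpopulation, defined by $X$, on which the score is calibrated. The protection therefore extends to any family of overlapping groups on which calibration is enforced.

\section{The cost of using thresholds}

Detention by lottery may be unacceptable. We now ask which redlining-proof policies remain if decisions must follow thresholds. Throughout this section $\Gamma=\infty$, and the group sizes and base rates are fixed.

Describe a rule in one group by its false positive and false negative rates $z=(f,h)$. Let $K$ be the compact convex set of pairs achievable from that group's score. A score policy is \emph{efficient} if, in each group, it selects a point of $K$ that is minimal in the coordinatewise order. By the Neyman--Pearson lemma, this means that it applies a group-specific threshold, with random tie-breaking, and never detains a score of $0$ or releases a score of $1$.

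\begin{definition}[Path policy]
A \emph{path} is a map $\pi:[0,1]\to[0,1]^2$ whose two coordinates are nondecreasing and sum to $\sigma$ at $\pi(\sigma)$. A \emph{path policy} fixes a path for each group and selects its first point in $K$.
\end{definition}

Paths are continuous, and $\pi(1)$ is achieved by a constant rule, so this first point exists.

\begin{theorem}\label{thm:paths}
Let $\Gamma=\infty$.
\begin{enumerate}
\item A score policy is efficient and redlining-proof if and only if it is a path policy.
\item The smallest ratio of a path policy is $2$. It is attained by setting $F_g=M_g$ in every group.
\end{enumerate}
\end{theorem}

The key observation is that any two binary scores with the same base rate could have been obtained by redlining a single population. This forces the error rates selected for different scores to be comparable.

\begin{proof}
By concentrating the designer's weight on one error at a time, we see that a score policy is redlining-proof exactly when redlining never lowers either error rate of any group. Let $\Delta=\{(f,h)\ge0:f+h\le1\}$. Since $K$ is convex and contains $(0,1)$ and $(1,0)$, its minimal points lie in $\Delta$, and $K\cap\Delta$ is upward closed in $\Delta$.

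\emph{Part 1.} Suppose the policy is efficient and redlining-proof, and fix a group. Discarding all information about the other groups can only raise this group's error rates. Both pairs of rates are minimal in the same set $K$, so they are equal. The selected point therefore depends only on this group's score distribution. Let $Z$ be the set of points that are ever selected.

If $z\in Z$, the decision achieving $z$ is itself a binary report. The point selected for this report is at least $z$, because the policy is redlining-proof. Since $z$ remains achievable, efficiency forces the selected point to be $z$.

Now take $z,z'\in Z$, where the coordinate sum of $z$ is at most that of $z'$. Consider the convex hull of $z$, $z'$, $(0,1)$ and $(1,0)$. Construct a population with one pool for each edge of its lower boundary from $(0,1)$ to $(1,0)$: an edge $(\Delta f,-\Delta h)$ gives a pool with a fraction $\Delta f$ of the group's non-offenders and a fraction $\Delta h$ of its offenders. In this population $K\cap\Delta$ is that hull, so both binary reports are available. The point $z''$ selected for the truthful report thus satisfies $z''\le z$ and $z''\le z'$. But $z$ minimizes $f+h$ over $K$. Hence $z''=z$, and $z\le z'$.

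The set $Z$ is therefore totally ordered. It meets every line $f+h=\sigma$ with $\sigma\in[0,1]$, since all minimal points lie on that line when the features reveal $Y$ with probability $1-\sigma$ and otherwise reveal nothing. So $Z$ is the range of a path. By efficiency, the selected point is the first point of this path in $K$.

Conversely, consider a path policy. Redlining shrinks $K$ and so moves the selected point forward along the path. The policy is thus redlining-proof. Suppose the selected point $\pi(\sigma)$ is not minimal, so that $z\le\pi(\sigma)$ for some other $z\in K$. If $\pi(\sigma)$ lies on an axis, then the path has followed that axis, and $z$ is an earlier point of the path. Otherwise, mixing $z$ slightly with $(1,0)$ or $(0,1)$ gives a point of $K$ strictly below $\pi(\sigma)$ in both coordinates. By continuity and upward closure, an earlier point of the path is again in $K$. Both cases are contradictions.

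\emph{Part 2.} Write $F_g=\bar Ff$ and $M_g=\bar Mh$, and let $(F^*,M^*)$ be the optimal errors in the group. Put $\ell=\max\{F^*,M^*\}$. The path $F_g=M_g$ either ends before reaching errors $(\ell,\ell)$ or is in $K$ when it reaches them. So $L_g\le2\ell\le2L_g^*$.

For the lower bound, take any path for the first group, and make the other groups perfectly predictable. Let $(f,h)=\pi(\sigma)$ for small $\sigma>0$, and assume by symmetry that $\bar Ff\le\bar Mh$. Consider a population with a single binary feature whose error rates are $(f',0)$, where $f'>f/(1-h)$. Then $L^*\le\bar Ff'$. Since $f/f'+h<1$, the point $(f,h)$ is not in $K$. The policy selects a later point, and $L\ge\bar Ff+\bar Mh$. Letting $f'\downarrow f/(1-h)$ shows that the ratio is infinite if $f=0$, and at least $2(1-\sigma)$ otherwise. Let $\sigma\to0$.
\end{proof}

The fairness criteria of~\cite{cd2017} are path policies once their levels are set in advance. A fixed false positive rate is a vertical line in the $(f,h)$ plane. A fixed detention rate is a line of positive slope. Each becomes a path when joined to the origin along an axis, and the added segment is never selected if the score has a density. A common level across groups gives predictive equality in the first case and statistical parity in the second. Treating observed strata within each race as separate groups gives conditional statistical parity. The optimal path $F_g=M_g$ equalizes the ratio of false positives to false negatives across groups, a criterion known as \emph{treatment equality}~\cite{berk}.

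A fixed threshold is not a path policy, whether or not it varies by race. Thresholds specify the slope of the boundary of $K$, and a designer can change where a given slope occurs by merging defendants.

\section{Bias toward unobserved groups}

So far the policymaker has been able to calibrate the score within each group that the designer treats differently. To measure the value of this ability, suppose instead that the designer multiplies the cost of an error by a measurable weight $w(X,Y)>0$, subject only to $\sup w/\inf w<\Gamma$.

\begin{theorem}\label{thm:hidden}
Against these designers, for finite $\Gamma$, the smallest ratio of any policy over all populations is $(\Gamma+1)/2$. It is attained with a strict guarantee. For $\Gamma=\infty$, no policy has finite ratio.
\end{theorem}

The optimal policy asks for a ladder of rules whose costs span a factor of almost $\Gamma$, and applies one at random. Revealing a better rule lets the designer remove the worst rule from the ladder, which is always a worthwhile exchange.

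\begin{proof}
\emph{Lower bound.} Fix $1<\Gamma'<\Gamma$ and $1/(\Gamma'+1)<\beta<1/2$. Let every group have base rate $c$. Besides $G$, let the only feature be a bit $V$ that differs from $Y$ with probability $\beta$, independently of $(Y,G)$. Put $w=\Gamma'$ if $V\ne Y$ and $w=1$ otherwise. For a rule $d(V,G)$, let $\theta=\EE[d(1,G)-d(0,G)]$. With $C=c(1-c)$,
\[
L=C\big[(1-\beta)(1-\theta)+\beta(1+\theta)\big],\qquad
W=C\big[(1-\beta)(1-\theta)+\Gamma'\beta(1+\theta)\big].
\]
An uninformative report forces $\theta=0$ under any policy. The loss is strictly increasing in $\theta$, so every report that is as good for the designer has $\theta\le0$ and $L\ge C$. Since $L^*=2\beta C$, the ratio is at least $1/(2\beta)$. Let $\beta\downarrow1/(\Gamma'+1)$ and $\Gamma'\uparrow\Gamma$.

\emph{Upper bound.} Let $\rho=(\Gamma+1)/2$, and rescale so that $1\le w\le\Gamma'<\Gamma$. Then $L(d)\le W(d)\le\Gamma'L(d)$ for every rule $d$. Call $d\equiv1/2$ the \emph{coin}, and let $C>0$ be its cost. Let $\nu$ be the distribution of $(X,Y)$ weighted by $c$ on $\{Y=0\}$ and by $1-c$ on $\{Y=1\}$; its total mass is $2C$. If $e(x,y)$ is the probability that $d$ errs, then
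\[
2\big(W(d)-W(\text{coin})\big)=\int w\,\big(e-(1-e)\big)\,d\nu\le(\Gamma'+1)L(d)-2C.
\]
Thus the designer strictly prefers any rule with $L(d)\le C/\rho$ to the coin.

Choose $N$ so that $q=\Gamma^{1/N}$ satisfies $(q+\dots+q^N)/N\le\rho$. This is possible because the left side tends to $\int_0^1\Gamma^t\,dt<\rho$. Let $\ell_i=(C/\rho)q^{-i}$ for integers $i$. For $j\ge0$, a \emph{ladder of depth $j$} is a list of rules $d_{j-N+1},\dots,d_j$, in which $d_i$ has cost exactly $\ell_i$ if $\ell_i<C$ and is the coin otherwise. The designer submits a ladder by reporting the vector of values $d_i(X)$, from which the policymaker can verify the costs. If the report is a ladder, the policy applies the average of its rules. If the report is a single rule of cost zero, the policy applies it. Any other report receives the coin.

If $L^*=0$, a rule of cost zero is strictly better for the designer than any outcome of positive cost. If $L^*>C/\rho$, only the coin is available, and its cost is below $\rho L^*$. Otherwise, let $J\ge0$ be the largest index with $\ell_J\ge L^*$. Mixtures of the optimal rule and the coin realize every cost in $[L^*,C]$. A ladder of depth $0$ made of such mixtures is strictly preferred to the coin.

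A ladder of depth $j<J$ becomes one of depth $j+1$ when $d_{j-N+1}$ is replaced by a rule of cost $\ell_{j+1}$. The new rule is strictly preferred to the coin and has loss less than $\Gamma\ell_{j+1}$. The old rule is either the coin or has loss at least $\ell_{j-N+1}=\Gamma\ell_{j+1}$. The exchange therefore strictly lowers the loss. It follows that every report either is a ladder of depth $J$ or is strictly worse than one. Since $\ell_J<qL^*$, such a ladder costs at most $L^*(q+\dots+q^N)/N\le\rho L^*$.
\end{proof}

\section{Discussion}

The case for a single threshold depends on trusting the score. Without that trust, its worst-case cost grows in proportion to the designer's bias, while a policy that anticipates redlining stays within a factor of $4/3$ of the optimum. Among efficient thresholds, protection against all designers requires a constraint on error rates of the kind that the fairness literature has proposed on other grounds. Part of what has been counted as the cost of fairness can therefore be understood as the cost of obtaining honest scores.

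Our guarantees concern the worst case, and the policies may rank differently in a given population. Consider the hypothetical example of~\cite{cd2017}, with $c=0.3$ and risks of $0.1$, $0.2$ and $0.4$, to which we assign proportions $1/2$, $1/4$ and $1/4$. The optimal cost is $0.115$, and complete redlining under the single threshold raises it to $0.140$. With $\Gamma=\infty$, the threshold policy for a lenient designer in Theorem~\ref{thm:main} costs $0.116$, and the path $F_g=M_g$ costs $0.122$. The Laplace rule costs $0.143$, slightly more than the redlining it prevents. When scores are only weakly predictive, the threshold policies may thus be preferable, even apart from ethical objections to lotteries.

The model has further limits. The policymaker must be able to commit to decisions that are suboptimal once the score is known. Designers who actively prefer wrong decisions fall outside our results; the quotas of~\cite{bgl} address that case. We also assume that the distribution of reports and outcomes is known exactly. Eq.~\eqref{eq:revealed} shows that the main guarantee degrades continuously when the designer optimizes only approximately, but we have not analyzed sampling error, biased outcome data, or the unobserved outcomes of detained defendants. Finally, Theorem~\ref{thm:multi} uses abstention, which Theorem~\ref{thm:main} shows is unnecessary for two outcomes. We do not know whether it is needed for three or more.

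\end{document}
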